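\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Lower bounds for optimal recovery networks on the simplex via universality of Gaussian slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $M$ linear measurements of a vector that is uniform on the $N$-dimensional simplex, the MMSE estimate is the centroid of a slice of the simplex. Limmer and Sta\'nczak expressed it by a network with $M$ layers and $O(N^M)$ nodes, and asked whether the width can be reduced. We show that the obstacle is already present for random matrices. Our main result is a universality theorem for Gaussian matrices with $M/N$ bounded away from $0$ and $1$. Fix a matrix $G$ with at most $N^{1/14}$ rows and columns. With probability tending to one, all suitably normalized and nondegenerate polytopes $\{z\ge0: Gz\le h\}$ are reproduced by slices to about $N^{1/14}$ binary digits, at measurements that depend affinely on $h$. Now consider polynomial-size circuits, tailored to the matrix, that work at every measurement for a constant fraction of these Gaussian matrices. They cannot compute $N^\delta$ digits of the volume or the centroid, for any fixed $\delta>0$, unless $\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{P/poly}$. They cannot reach accuracy $N^{-35}$ in polylogarithmic depth unless $\mathrm{P}\subseteq\mathrm{NC/poly}$. The hard measurements are atypical under the prior. For exact networks and matrices in general position we also give unconditional bounds. No choice of basis brings the Laplace network below $\binom NM$ leaves, and for $N\ge4(M+1)^6$, polynomial width and degree require $\Omega(M)$ layers.
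\end{abstract}

\begin{IEEEkeywords}
compressed sensing, deep neural networks, random polytopes, volume computation, lower bounds
\end{IEEEkeywords}

\section{Introduction}
A neural decoder for compressed sensing is built once for a fixed measurement matrix and then evaluated many times. The cost of building it is therefore secondary, whereas its size and depth determine whether it can be used. Few models allow these two quantities to be studied for the statistically optimal decoder. One was identified by Limmer and Sta\'nczak \cite{LS}. The signal $x$ is uniform on the standard simplex in $\R^N$, and one observes
\begin{align}
y=Ax,\qquad A\in\R^{M\times N},\quad M<N.
\end{align}
The conditional mean is then the centroid of a polytope. Extending the Laplace techniques of \cite{LZ,Las}, they obtained networks of threshold, rectified linear (ReLU) and rectified polynomial (ReP) units for its volume and moments. These networks have $M$ layers and, in the worst case, $O(N^M)$ nodes. The main problem left open in \cite{LS} is to reduce the width, for instance by choosing a good basis of the row space of $A$.

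Volumes and centroids of polytopes are \#P-hard to compute \cite{DF,BW,Rad}, but this does not settle the problem. The hard instances have carefully designed constraint matrices. A measurement matrix is usually drawn at random, as in the Gaussian experiments of \cite{LS}, and the network may be tailored to it with unlimited effort. Since Gaussian matrices make sparse recovery tractable \cite{DT}, one could hope that they do the same for the optimal estimator.

We prove that they do not, when $M$ is proportional to $N$ and the decoder has to handle every measurement. With high probability, a Gaussian matrix contains an exponentially accurate copy of a prescribed small system of linear inequalities. The measurement controls the right-hand side of this system (Theorem~\ref{thm:univ}). Worst-case hardness thus passes to a single random matrix. Under standard complexity assumptions, high accuracy excludes polynomial size, and inverse polynomial accuracy excludes low latency at polynomial size (Theorem~\ref{thm:hard}). Before turning to this result, we answer the question about bases for every matrix in general position (Proposition~\ref{prop:width}) and prove an unconditional tradeoff between width and depth (Theorem~\ref{thm:depth}).

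Earlier positive results concern much coarser accuracy. Sampling gives inverse polynomial relative error for the volume in randomized polynomial time \cite{DFK}, and the deterministic estimates of \cite{BR,Tan} allow exponential factors. The depth of exact representations of general piecewise polynomials is studied in \cite{HJX,PP}. Hardness with preprocessing goes back to \cite{BN}, for specially constructed codes. Hardness of sparse regression with Gaussian designs has been derived from lattice assumptions \cite{GVV}. The closest idea to ours is that random matrices over a finite field contain prescribed matroid minors \cite{AY,CFP}. Over the reals a minor can only be approximate, and here it must also lie at the boundary of the convex hull of the columns, so that the other columns do not disturb it. We know of no earlier reduction from worst-case volume or centroid computation to a Gaussian matrix.

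\subsection{Notation and Conventions}
We write $[N]=\{1,\dots,N\}$, $d=N-M$, $(t)_+=\max(t,0)$ and $\Delta=\{x\in\R^N_+:\sum_jx_j\le1\}$. The slack of $x\in\Delta$ is $x_0=1-\sum_jx_j$. The columns $a_1,\dots,a_N$ of $A$, together with $a_0=0$, are called \emph{knots}. A point is \emph{generic} if it lies on no hyperplane spanned by knots. Index sets used as subscripts select entries or columns. The all-ones vector is $\one$, and $\one_I$ is the indicator vector of $I$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\rm F}$, and $\Pi_E$ is the orthogonal projection onto $E$. If $|B|=M$ and $A_B$ is invertible, we put
\begin{align}
u_B=A_B^{-T}\one,\qquad \ell_B(y)=1-\ip{u_B}{y}.
\end{align}
Thus $\ell_B$ vanishes on the \emph{wall} $\conv\{a_j:j\in B\}$. Positive constants $c,C,c_1,\dots$ depend only on the parameter $\rho$ introduced below.

\section{Optimal reconstruction with a fixed measurement matrix}
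Given $y$, the signal is uniform on the slice $\mc P_y=\{x\in\Delta:Ax=y\}$. We denote its centroid, the MMSE estimate, by $\hat x(y)$ and set
\begin{align}
V(y)=\vol_d(\mc P_y)\big/\sqrt{\det AA^T}.
\end{align}
The density of the measurement is $N!\,V$. A change of basis of the row space is a linear substitution in $y$ and multiplies $V$ by a constant. We consider two classes of matrices.

\begin{assumption}\label{as:gp}
Any $M+1$ knots are affinely independent.
\end{assumption}

\begin{assumption}\label{as:gauss}
The entries of $A$ are independent standard Gaussians, $\rho N\le M\le(1-\rho)N$ for a fixed $\rho\in(0,1/2)$, and $N$ is sufficiently large in terms of $\rho$.
\end{assumption}

The second assumption implies the first almost surely.

\begin{problem}
Let the decoder depend on $A$ in an arbitrary way.
\begin{enumerate}[(Q1)]
\item How much can a change of basis shrink the Laplace network?
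\item How many layers does an exact network of polynomial width need?
\item Does a Gaussian matrix admit an accurate decoder of polynomial size, of any architecture?
\end{enumerate}
\end{problem}

\section{A review of Laplace expansions and Gaussian matrices}
The inverse Laplace transform can be carried out in one step. The resulting expansion is a form of Lawrence's formula \cite{Law}. We derive it from the interpolation scheme of Chung and Yao \cite{CY}.

\begin{lemma}[Wall expansion]\label{lem:wall}
Let Assumption~\ref{as:gp} hold. Put $V_0=V$ and $V_1=\hat x_0V$, where $\hat x_0$ is the slack of $\hat x$. For generic $y$ and $i\in\{0,1\}$,
\begin{align}\label{eq:wall}
V_i(y)=\sum_{B}\frac{\one[A_B^{-1}y\ge0]\;(\ell_B(y))_+^{d+i}}
{(d+i)!\,|\det A_B|\prod_{j\in[N]\setminus B}\ell_B(a_j)},
\end{align}
where $B$ runs over the $M$-subsets of $[N]$. The $\binom NM$ polynomials $\ell_B^d$ are linearly independent.
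\end{lemma}
\begin{proof}
See Appendix~\ref{app:wall}.
\end{proof}

\begin{example}
Take $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(1,1)$ and $1>y_1>y_2>0$. Only $B=\{1,3\}$ and $B=\{1,2\}$ contribute, and
$V(y)=(1-y_1)-(1-y_1-y_2)_+=\min(y_2,1-y_1)$.
This is the length of the interval of feasible values of $x_3$.
\end{example}

We also need two classical properties of Gaussian matrices.

\begin{lemma}\label{lem:gauss}
Let Assumption~\ref{as:gauss} hold, and let $A'$ consist of the first $n\ge M+\rho N/2$ columns of $A$. There is $c_1>0$ such that, with $s=\lfloor c_1N\rfloor$, the following holds with probability at least $1-e^{-cN}$.
\begin{enumerate}[(i)]
\item The $M$ singular values and the column norms of $A'$ lie in $[1,3\sqrt N]$.
\item If $z$ lies in the kernel or in the row space of $A'$ and $|I|\le s$, then $\|z_I\|_1\le\|z\|_1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use \cite{DS} and the tail bounds of the $\chi^2$ distribution. Both subspaces in (ii) are uniformly distributed and have codimension at least $\rho N/2$. By \cite{Kas,GG}, with the stated probability all their elements satisfy $\|z\|\le C\|z\|_1/\sqrt N$. Now use $\|z_I\|_1\le\sqrt s\,\|z\|$.
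\end{proof}

\section{Width and depth of exact networks}
\subsection{Choice of the basis}
Each leaf of the network in \cite{LS} contributes a fixed polynomial multiplied by indicator functions. This form survives a change of basis, the removal of subnetworks and any retuning of the weights. Question (Q1) is therefore answered by a dimension count, which is familiar from the theory of multivariate splines \cite{DM}.

\begin{proposition}\label{prop:width}
Under Assumption~\ref{as:gp}, consider representations $V=\sum_{j=1}^Wg_jf_j$, valid almost everywhere on $A\Delta$, in which the $f_j$ are polynomials and the $g_j$ are measurable functions with finitely many values. The smallest possible $W$ is $\binom NM$.
\end{proposition}
\begin{proof}
Formula \eqref{eq:wall} attains this number. For the converse, note that $V$ is a polynomial on each connected component of the set of generic points. In each component inside $A\Delta$, all $g_j$ are constant on some set of positive measure. Hence every polynomial piece of $V$ lies in the span of the $f_j$.

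For each $B$, choose a point of its wall that lies on no other hyperplane spanned by knots. By \eqref{eq:wall}, the two pieces that meet there differ by a nonzero multiple of $\ell_B^d$. So the span contains $\binom NM$ independent polynomials.
\end{proof}

\subsection{Number of layers}
A general network can reuse a unit for many polynomials, so Proposition~\ref{prop:width} does not apply to it. The next model charges only for branching.

\begin{definition}
An \emph{$(L,W,D)$-network} evaluates, in each of $L$ layers, the signs of at most $W$ polynomials in $y$ of degree at most $D$. Their real coefficients may depend arbitrarily on the signs found in earlier layers. Each output is a rational function of $y$ whose coefficients depend on all the signs.
\end{definition}

This covers networks with $L$ layers of $W$ threshold, ReLU, ReP and product units, followed by a division. Here $D$ bounds the degree of the preactivations. For the networks of \cite{LS} one has $D=1$.

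\begin{theorem}\label{thm:depth}
Consider $(L,W,D)$-networks that compute $V$ or $\hat x$ almost everywhere on $A\Delta$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:gp}, if $N\ge4(M+1)^6$, all of them satisfy $(1+WD)^L\ge N^{(M-1)/2}$.
\item Under Assumption~\ref{as:gauss}, with probability at least $1-e^{-cN}$, all of them satisfy $(1+WD)^L\ge e^{cN}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:depth}. We count pieces along a line, as in \cite{Tel}.
\end{proof}

\begin{remark}
If $W,D\le N^a$, part (i) gives $L\ge(M-1)/(4a+2)$. At polynomial width and degree, the depth must therefore grow linearly with the number of measurements.
\end{remark}

\section{Universality of Gaussian slices}
Counting pieces says nothing about very deep networks. To treat them, we find prescribed polytopes among the slices. Throughout this section Assumption~\ref{as:gauss} holds, and $k,m,q$ are positive integers with
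\begin{align}
k,\,m,\,q\le\Lambda:=N^{1/14}.
\end{align}
We put $n=N-m$ and $X=\{n+1,\dots,N\}$.

\subsection{Facets and reserved columns}
The first $n$ columns supply exponentially many well-conditioned facets of their convex hull. Relative to one of these facets, the reserved columns $A_X$ will be in a prescribed position.

\begin{definition}
An $M$-subset $F\subseteq[n]$ is \emph{stable} if $\|A_F^{-1}\|\le N^{16}$ and $\ell_F(a_j)\ge N^{-3}$ for all $j\in[n]\setminus F$. We write $F=R\cup S$, where $R$ consists of the $k$ smallest indices and $S$ of the others, and set
\begin{align*}
E_F=\{v\in\R^M:\ip v{a_j}\text{ is the same for all }j\in S\}.
\end{align*}
\end{definition}

The space $E_F$ has dimension $k+1$. It is spanned by $u_F$ and the rows of $A_F^{-1}$ indexed by $R$.

\begin{lemma}[Many separated facets]\label{lem:facets}
There are $c_2,\theta>0$ such that, with probability at least $1-C/N$, the first $n$ columns admit a family of at least $e^{c_2N}$ stable sets with the following property. If $F\ne F'$ belong to the family and $v\in E_F$, $v'\in E_{F'}$ are unit vectors, then $\|v-v'\|>\theta$.
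\end{lemma}
\begin{proof}
See Appendix~\ref{app:facets}.
\end{proof}

The spaces $E_F$ need not be nearly orthogonal, so the projections of $A_X$ onto them may be strongly correlated. The next lemma shows that separation alone suffices.

\begin{lemma}[Hitting a small target]\label{lem:hit}
Let $(E_f)$ be at least $e^{c_2N}$ subspaces of $\R^M$ of dimension $\kappa\le2\Lambda$, such that unit vectors in different subspaces are more than $\theta$ apart. Let $Y_f\in\R^{M\times m}$ have columns of norm at most $C_1$. If $\Gamma\in\R^{M\times m}$ is a standard Gaussian matrix, then with probability at least $1-C/\Lambda$ there is an $f$ with
\begin{align}\label{eq:hit}
\|\Pi_{E_f}(\Gamma-Y_f)\|_{\rm F}\le e^{-4\Lambda}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hit}.
\end{proof}

\subsection{The universality theorem}
Fix $G\in[-1,1]^{k\times m}$ and let
\begin{align}
K(h)=\{z\in\R^m_+:Gz\le h\}.
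\end{align}
We call $h\in[-1,1]^k$ \emph{admissible} if $K(h)\subseteq[0,1]^m$ and $K(h-2^{-q}\one)$ is nonempty. Then $K(h)$ has positive volume.

\begin{theorem}[Universality]\label{thm:univ}
Let Assumption~\ref{as:gauss} hold, let $k,m,q\le N^{1/14}$, fix $G\in[-1,1]^{k\times m}$, and put $\varepsilon=N^{-34}$. With probability at least $1-CN^{-1/14}$ there are an affine map $h\mapsto y(h)$ with coefficients in $[-N,N]$ and a number $c_A\ge2^{-CN(q+\log N)}$ with the following properties. For every admissible $h$ and every $y$ with
\begin{align}\label{eq:near}
\|y-y(h)\|\le2^{-3q}N^{-76},
\end{align}
\begin{enumerate}[(i)]
\item $V(y)$ equals $c_A\vol K(h)$ up to relative error $2^{-q}$;
\item $\varepsilon^{-1}\hat x_X(y)$ is within $\ell_\infty$-distance $2^{-q}$ of the centroid of $K(h)$;
\item for every $x\in\mc P_y$, the point $\varepsilon^{-1}x_X$ is within $\ell_\infty$-distance $2^{-q}$ of $K(h)$.
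\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=2^{-2q}N^{-57}$ and $\omega=2^{-3q}N^{-59}$.

\emph{Step 1: finding $G$ in a simplex tableau.}
Condition on the first $n$ columns, assuming the conclusions of Lemmas~\ref{lem:gauss} and~\ref{lem:facets} for them. For $F=R\cup S$ in the family, define $T^F\in\R^{F\times X}$ as follows. Its rows in $R$ form $G/N$. In each column, the entries in $S$ are equal and make the column sum $1$. The columns of $T^F$ have norm at most $C/\sqrt N$, so those of $Y_F=A_FT^F$ have bounded norm.

Lemma~\ref{lem:hit} with $\Gamma=A_X$ yields an $F$ satisfying \eqref{eq:hit}. We may also assume $\|A\|\le3\sqrt N$. All these events hold together with probability at least $1-C/\Lambda$. Fix this $F$ and put
\begin{align*}
J=[n]\setminus F,\qquad T=A_F^{-1}A,\qquad r_j=\ell_F(a_j).
\end{align*}
The vector $u_F$ and the rows of $A_F^{-1}$ in $R$ belong to $E_F$ and have norm at most $N^{17}$. Since $N^{17}e^{-4\Lambda}\le\omega$, we obtain, entrywise,
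\begin{align}\label{eq:tab}
|T_{R,X}-G/N|\le\omega,\qquad |r_X|\le\omega.
\end{align}
Stability gives $|T|\le N^{17}$ and $N^{-3}\le r_J\le N^{18}$, again entrywise.

\emph{Step 2: the measurement.}
Let $y(h)=A_Fb$, where $b_R=\varepsilon h/N$ and the entries of $b_S$ are equal, with $\sum_{j\in F}b_j=1-\eta$. This map is affine, its coefficients lie in $[-N,N]$, and $b_S\ge1/(2N)$. If \eqref{eq:near} holds, then $A_F^{-1}y=b+e$ with $\|e\|_1\le\omega$.

Parametrize the solutions of $Ax=y$ by $z=x_X/\varepsilon$ and $w=x_J$. Then $\mc P_y$ becomes the set $\mc Q$ of pairs $(z,w)\ge0$ with
\begin{align}
\varepsilon\ip{r_X}z+\ip{r_J}w&\le\eta-\ip\one e,\label{eq:c1}\\
\varepsilon T_{R,X}z+T_{R,J}w&\le\varepsilon h/N+e_R,\label{eq:c2}\\
\varepsilon T_{S,X}z+T_{S,J}w&\le b_S+e_S.\label{eq:c3}
\end{align}
These inequalities express $x_0\ge0$, $x_R\ge0$ and $x_S\ge0$. Moreover $V(y)=\varepsilon^m\vol(\mc Q)/|\det A_F|$.

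\emph{Step 3: the slice is almost a product.}
Let $\Sigma(t)=\{w\ge0:\ip{r_J}w\le t\}$ and $\xi=3N^{55}\eta$. We claim that
\begin{multline}\label{eq:sand}
K(h-\xi\one)\times\Sigma(\eta-2\omega)\subseteq\mc Q\\
\subseteq K(h+\xi\one)\times\Sigma(\eta+2\omega).
\end{multline}
Points of $\mc Q$ and of the left-hand set satisfy $\|\varepsilon z\|_1\le1$. For them, \eqref{eq:tab} shows that \eqref{eq:c1} differs from $\ip{r_J}w\le\eta$ by at most $2\omega$. In both cases, therefore, $\|w\|_1\le2N^3\eta$ and $\|T_{F,J}w\|_\infty\le2N^{20}\eta$. After multiplication by $N/\varepsilon=N^{35}$, inequality \eqref{eq:c2} differs from $Gz\le h$ by at most $N^{35}(2\omega+2N^{20}\eta)\le\xi$ in each row. Finally, $z\in[0,1]^m$ on the left-hand set, so there the left side of \eqref{eq:c3} is at most $N^{-16}$ and \eqref{eq:c3} holds. This proves \eqref{eq:sand}.

\emph{Step 4: volumes and centroids.}
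Pick $z^0\in K(h-2^{-q}\one)$ and put $\lambda=2^q\xi=3\cdot2^{-q}N^{-2}$. The defining inequalities give
\begin{align*}
(1-\lambda)K(h)+\lambda z^0&\subseteq K(h-\xi\one),\\
K(h+\xi\one)&\subseteq(1+\lambda)K(h)-\lambda z^0.
\end{align*}
The second inclusion proves (iii). The volumes of the outer and inner sets in \eqref{eq:sand} have ratio at most
\begin{align*}
\Big(\frac{1+\lambda}{1-\lambda}\Big)^m
\Big(\frac{\eta+2\omega}{\eta-2\omega}\Big)^N\le1+\frac{C2^{-q}}N.
\end{align*}
Both $\mc Q$ and $K(h)\times\Sigma(\eta)$ lie between these two sets. This proves (i) with
\begin{align*}
c_A=\frac{\varepsilon^m\eta^{|J|}}{|\det A_F|\;|J|!\,\prod_{j\in J}r_j}\ge2^{-CN(q+\log N)}.
\end{align*}
It also shows that the uniform distributions on $\mc Q$ and on $K(h)\times\Sigma(\eta)$ are within total variation distance $C2^{-q}/N$. Since $\|z\|_\infty\le2$ on both, (ii) follows.
\end{proof}

\section{Size and latency of general networks}
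We now answer (Q3). A \emph{circuit for $A$} is a Boolean circuit that may depend on $A$ arbitrarily. It reads $y$ to $p\ge N$ binary places and outputs floating-point numbers. A network of polynomial size with the units considered above, evaluated in arithmetic of polynomial word length, is such a circuit of polynomial size. Each of its layers costs polylogarithmic depth if the units have polynomial degree. An \emph{input} is a point $y\in2^{-p}\mathbb Z^M$ with $V(y)>0$.

\begin{theorem}\label{thm:hard}
Fix $a,\delta>0$, and let $M=M(N)$ and $A$ satisfy Assumption~\ref{as:gauss}. Suppose that for all large $N$, with probability at least $N^{-1/15}$, there is a circuit for $A$ of size at most $N^a$ with a specified one of the following properties.
\begin{enumerate}[(a)]
\item It computes $V(y)$ to relative error $2^{-N^\delta}$ at every input.
\item It computes $\hat x(y)$ to $\ell_\infty$-error $2^{-N^\delta}$ at every input.
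\item Its mean square error under the uniform prior exceeds the MMSE by at most $2^{-N^{1+\delta}}$.
\item It has depth at most $(\log N)^a$ and, at every input, returns a point within $\ell_\infty$-distance $N^{-35}$ of $\mc P_y$.
\end{enumerate}
In cases (a)--(c), $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$. In case (d), $\mathrm P\subseteq\mathrm{NC/poly}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{remark}
The first conclusion collapses the polynomial hierarchy \cite{KL}. The second says that every polynomial-time decision problem has circuits of polynomial size and polylogarithmic depth. Case (d) covers every decoder whose output lies in $\mc P_y$. This includes the centroid, as well as the nonnegative $\ell_1$-minimizer and the constrained $\ell_2$-minimizer with which it is compared in \cite{LS}.
\end{remark}

\begin{remark}
The matrix in Theorem~\ref{thm:hard} is typical, but the measurements $y(h)$ are not. They lie close to the boundary of $A\Delta$ and come from signals with about $M$ substantial entries. This explains the very small excess error in (c). It also explains why (d) is compatible with fast recovery of sufficiently sparse signals.
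\end{remark}

\section{Conclusion}
For matrices in general position, the volume needs exactly $\binom NM$ gated polynomials, whatever the basis. For Gaussian matrices in the proportional regime the obstruction extends to every architecture evaluated in finite precision, under standard complexity assumptions. The reason is geometric: the slices of one random matrix reproduce a prescribed family of small polytopes to exponential accuracy. We have not optimized the exponents. Two questions remain open: whether universality holds for $M=o(N)$, and whether the exact volume and centroid are also hard at a measurement drawn from the prior.

\appendices

\section{Proof of Lemma~\ref{lem:wall}}\label{app:wall}
Put $L_j=\lambda_0+\ip{a_j}\lambda$ and $p_B=\prod_{j\in[N]\setminus B}L_j$. At $(\lambda_0,\lambda)=(1,-u_{B'})$ we have $L_j=\ell_{B'}(a_j)$, which vanishes exactly when $j\in B'$. Hence $p_B(1,-u_{B'})\ne0$ exactly when $B=B'$. The forms of degree $d$ in $M+1$ variables make up a space of dimension $\binom NM$, so the $p_B$ are a basis. Evaluating at the points $(1,-u_B)$ gives $\lambda_0^d=\sum_Bp_B/p_B(1,-u_B)$. Therefore
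\begin{align*}
\frac1{\lambda_0^{1+i}\prod_{j=1}^NL_j}
=\sum_B\frac{1}{p_B(1,-u_B)\,\lambda_0^{d+1+i}\prod_{j\in B}L_j}.
\end{align*}

Consider the map $(x_0,x)\mapsto(t,y)=(x_0+\sum_jx_j,\,Ax)$ on $\R_+^{N+1}$. The left side is the Laplace transform of the image of the measure $x_0^i\,dx_0\,dx$. The density of this image is homogeneous and equals $V_i(y)$ at $t=1$. Likewise, $\lambda_0^{-d-1-i}\prod_{j\in B}L_j^{-1}$ is the transform of the image of $x_0^{d+i}\,dx_0\,dx_B/(d+i)!$, whose density is
\begin{align*}
\frac{\one[A_B^{-1}y\ge0]\,(t-\ip{u_B}y)_+^{d+i}}{(d+i)!\,|\det A_B|}.
\end{align*}
Uniqueness of the transform, homogeneity and continuity at generic points give \eqref{eq:wall}.

The differential operator $p_B(\partial_t,\nabla_y)$ maps $(t-\ip{u_{B'}}y)^d$ to $d!\,p_B(1,-u_{B'})$. This proves the independence.

\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}
For generic $y$, let $v(y)$ be the number of simplices with $M+1$ knots as vertices that contain $y$. These simplices correspond to the vertices of $\mc P_y$. We first show that
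\begin{align}\label{eq:pieces}
(1+WD)^L\ge v(y)/N.
\end{align}
The function $v$ is locally constant. By moving $y$ slightly, we may thus assume that the network is correct almost everywhere on the part of the ray $\{\tau y:\tau\ge1\}$ in $A\Delta$. We may also assume that the ray meets different hyperplanes $\{\ell_B=0\}$ at different points. It misses all knot hyperplanes through the origin.

The ray therefore leaves each of the $v(y)$ simplices through the wall of some $B\subseteq[N]$. A wall is a facet of $N+1-M\le N$ simplices, so the ray crosses $\nu\ge v(y)/N$ walls. At least $\nu-1$ crossings are interior to $A\Delta$. At each of them, \eqref{eq:wall} shows that along the ray $V_1$ is positive and of class $C^d$, while $V$ is not of class $C^d$. Hence $\hat x_0=V_1/V$ is not of class $C^d$ either.

Each layer splits an interval on which the earlier signs are constant into at most $1+WD$ open intervals and their endpoints. So the outputs are rational on each of at most $(1+WD)^L$ intervals. Since $V$ and $\hat x_0$ are continuous, none of the $\nu-1$ crossings can lie inside such an interval. This proves \eqref{eq:pieces}.

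(i) We follow B\'ar\'any's selection argument \cite{Bar}. By the centerpoint theorem, there is a point such that every closed halfspace containing it contains at least $(N+1)/(M+1)$ knots. A sufficiently thin slab contains at most $M$ knots. A nearby generic point $y$ therefore has the same property with $(N+1)/(M+1)-M$ knots.

Repeatedly remove the vertices of a simplex containing $y$. This yields $\beta\ge N/(M+1)^2-1$ such simplices with disjoint vertex sets. By the colorful Carath\'eodory theorem \cite{Bar}, any $M+1$ of them give a simplex containing $y$ with one vertex from each. Since $N\ge4(M+1)^6$,
\begin{align*}
v(y)\ge\binom\beta{M+1}\ge\Big(\frac\beta{M+1}\Big)^{M+1}\ge N^{(M+1)/2}.
\end{align*}

(ii) Apply Lemma~\ref{lem:gauss} with $n=N$, and let $|I|=s$. For every $u$ we have $\ip u{A\one_I}\le\|A_I^Tu\|_1\le\|A_{I^c}^Tu\|_1/3$. By separation, $A\one_I=A_{I^c}z$ for some $z$ with $\|z\|_\infty\le1/3$. The same inequality shows that $A_{I^c}$ has rank $M$.

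The vector with $x_I=0$ and $x_{I^c}=(\one+z)/(2N)$ satisfies $Ax=A\one/(2N)$. It has positive slack and positive entries outside $I$. Hence, for generic $y$ near $A\one/(2N)$, every $s$-set $I$ is contained in the zero set of some vertex of $\mc P_y$. A vertex has at most $d$ zero entries, so
$v(y)\ge\binom Ns/\binom ds\ge(1-\rho)^{-s}$. Now use \eqref{eq:pieces}.

\section{Proof of Lemma~\ref{lem:facets}}\label{app:facets}
Let $A'$ consist of the first $n$ columns, and let $\mc E$ be the event of Lemma~\ref{lem:gauss}. We first prove the following claim.

\emph{For each $I\subseteq[n]$ with $|I|=s$, the probability that $\mc E$ holds and no stable set contains $I$ is at most $C/N$.}

We use a randomly perturbed linear program, in the manner of smoothed analysis \cite{ST}. Put $\bar a_j=a_j/\|a_j\|$, and draw $\pi$ uniformly from $\one_I+[N^{-3},2N^{-3}]^n$, independently of $A$. Let $g=\sum_j\pi_j\bar a_j$ and
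\begin{align*}
\varphi(\pi)&=\max\{\ip gu:\ip{a_j}u\le1\text{ for all }j\in[n]\}\\
&=\min\{\|x\|_1:x\ge0,\ A'x=g\}.
\end{align*}
Both programs are feasible, the second at $x^0_j=\pi_j/\|a_j\|$. Given $A$, the vector $g$ has a density. So almost surely the maximizer is unique and is a vertex $u_F$ with exactly $M$ tight constraints $F$. A minimizer $x^*$ is supported in $F$.

\emph{Step 1: $F$ contains $I$.}
On $\mc E$ we have $x^0_i\ge1/(3\sqrt N)$ for $i\in I$ and $\|x^0_{I^c}\|_1\le2N^{-2}$. Put $z=x^*-x^0\in\ker A'$. From $\|x^*\|_1\le\|x^0\|_1$ we get
\begin{align*}
\|z\|_1\le2\|z_I\|_1+2\|x^0_{I^c}\|_1\le\|z\|_1/2+4N^{-2}.
\end{align*}
Thus $\|z\|_1\le8N^{-2}$, and $x^*$ is positive on $I$.

\emph{Step 2: the other constraints have a margin.}
Fix $j$ and condition on everything except $\|a_j\|$. The program without constraint $j$ does not depend on $\|a_j\|$, and almost surely it has at most one maximizer $u'$. If $j\notin F$, then $u_F=u'$. So the event $0<\ell_F(a_j)<N^{-3}$ confines $\log\|a_j\|$ to a fixed interval of length at most $2N^{-3}$. The density of $\log\|a_j\|$ is at most $C\sqrt N$. Hence, outside probability $CN^{-3/2}$, we have $\ell_F(a_j)\ge N^{-3}$ for all $j\in[n]\setminus F$.

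\emph{Step 3: nearly optimal points are close.}
Condition on $A'\in\mc E$. The function $\varphi$ is convex and takes values in $[0,2N]$ on $\one_I+[0,3N^{-3}]^n$. Within distance $N^{-3}/2$ of the range of $\pi_j$, its slope in this variable is thus at most $4N^4$ in absolute value. Put $\tau=N^{-13}$ and, with $e_j$ the $j$th unit vector,
\begin{align*}
\delta_j=\varphi(\pi+\tau e_j)-2\varphi(\pi)+\varphi(\pi-\tau e_j)\ge0.
\end{align*}
The integral of $\delta_j$ over the range of $\pi_j$ is at most $\tau^2$ times the total increase of the slope. Hence $\E\delta_j\le8N^7\tau^2=8N^{-19}$. Outside probability $8/N$, all $\delta_j$ are at most $N^{-17}$.

Suppose that this holds, and that $u_+,u_-$ are feasible with values at least $\varphi(\pi)-N^{-17}$. Using $u_\pm$ as candidates for $\varphi(\pi\pm\tau e_j)$ gives $\tau\ip{\bar a_j}{u_+-u_-}\le3N^{-17}$. We may exchange $u_+$ and $u_-$, so
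\begin{align}\label{eq:iso}
|\ip{a_j}{u_+-u_-}|\le9N^{-7/2}<N^{-3}\quad(j\in[n]).
\end{align}

\emph{Step 4: $A_F$ is well conditioned.}
Assume the conclusions of Steps 2 and 3. Let $\|A_F^Tv\|\le1$, and suppose that $\mu=\max_{j\in[n]}|\ip{a_j}v|>4N^{15}$. Put $t=N^{-3}/\mu$ and $u_\pm=(u_F\pm tv)/(1+t)$. Both points are feasible, by the bound on $A_F^Tv$ for $j\in F$ and by Step 2 for $j\notin F$.

Since $g=A_Fx^*_F$ with $x^*\ge0$ and $\|x^*\|_1=\varphi(\pi)\le2N$, their values are at least
\begin{align*}
\varphi(\pi)\frac{1-t}{1+t}\ge\varphi(\pi)-4Nt\ge\varphi(\pi)-N^{-17}.
\end{align*}
But $\max_j|\ip{a_j}{u_+-u_-}|=2N^{-3}/(1+t)\ge N^{-3}$, contradicting \eqref{eq:iso}. Hence $\|v\|\le\|A'^Tv\|\le4N^{15}\sqrt N\le N^{16}$. Thus $F$ is stable, and the claim is proved.

\emph{Step 5: counting.}
By the claim and Markov's inequality, with probability at least $1-C/N$ at least half of the $s$-sets lie in a stable set. The number of stable sets is then at least
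\begin{align*}
\tfrac12\tbinom ns\big/\tbinom Ms\ge\tfrac12(n/M)^s\ge e^{2c_2N}
\end{align*}
for some $c_2>0$. Choose a constant $\alpha>0$ with $\big(\sum_{i\le2\alpha N}\binom Ni\big)^2\le e^{c_2N}$. Greedy selection leaves at least $e^{c_2N}$ stable sets with $|F\setminus F'|\ge2\alpha N$ for $F\ne F'$. Their parts $S,S'$ satisfy $|S\cup S'|\ge M+\alpha N+2$.

\emph{Step 6: separation.}
Let $S_1,S_2\subseteq[n]$ be disjoint, of total size at least $M+\alpha N+2$. For a unit vector $v$, let $\psi(v)$ be the distance from $A_{S_1\cup S_2}^Tv$ to the vectors that are constant on each of $S_1$ and $S_2$. For fixed $v$ this is the norm of a standard Gaussian vector of dimension at least $M+\alpha N$. For small $\theta$, it is at most $6\theta\sqrt N$ with probability at most $(C\theta)^{M+\alpha N}$.

Take a union bound over at most $3^N$ pairs of sets and a $\theta$-net of the sphere of size $(3/\theta)^M$. The total is at most $e^{-N}$ if $\theta$ is a sufficiently small constant. Outside this event, and on $\mc E$, we have $\psi(v)>3\theta\sqrt N$ for all such pairs and all unit vectors $v$.

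For unit vectors $v\in E_F$ and $v'\in E_{F'}$, take $S_1=S$ and $S_2=S'\setminus S$. Then $\psi(v)\le3\sqrt N\|v-v'\|$, and so $\|v-v'\|>\theta$.

\section{Proof of Lemma~\ref{lem:hit}}\label{app:hit}
We first remove a common subspace by an energy increment argument, and then apply the second moment method.

\emph{Step 1: nearly orthogonal residuals.}
Let the columns of $Q_f$ be an orthonormal basis of $E_f$. We maintain a subspace $\mc U$, initially $\{0\}$, and an index family $\mc F$, initially complete. Put $Z_f=\Pi_{\mc U^\perp}Q_f$. Call distinct $f,f'\in\mc F$ \emph{neighbors} if $\|Z_f^TZ_{f'}\|>\Lambda^{-4}$.

If some $f$ has at least $e^{-\Lambda^4}|\mc F|$ neighbors, replace $\mc F$ by these neighbors and add the range of $Z_f$ to $\mc U$. Since $\|Z_f\|\le1$, this lowers $\|Z_{f'}\|_{\rm F}^2$ by more than $\Lambda^{-8}$ for every surviving $f'$. That quantity starts at $\kappa\le2\Lambda$, so the process stops within $2\Lambda^9$ steps. At that point
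\begin{align*}
\dim\mc U\le4\Lambda^{10},\qquad|\mc F|\ge e^{c_2N-2\Lambda^{13}}\ge e^{c_2N/2}.
\end{align*}

If $Z_f$ has a singular value below $\theta/4$, then $E_f$ contains a unit vector within $\theta/4$ of $\mc U$. For different $f$, the projections of these vectors onto $\mc U$ are at least $\theta/2$ apart. There are thus at most $(1+4/\theta)^{\dim\mc U}\le|\mc F|/2$ such indices, and we discard them. Each remaining index has fewer than $e^{-\Lambda^4}|\mc F|$ neighbors. Greedy selection gives a family $\mc F'$ of at least $e^{\Lambda^4}/4$ indices, no two of which are neighbors.

For $f\in\mc F'$ write $Z_f=U_fH_f$, where $U_f$ has orthonormal columns in $\mc U^\perp$ and $H_f$ is symmetric with eigenvalues in $[\theta/4,1]$. Then
\begin{align}\label{eq:corr}
\|U_f^TU_{f'}\|\le\gamma:=16\,\theta^{-2}\Lambda^{-4}\qquad(f\ne f').
\end{align}

\emph{Step 2: conditioning on the common part.}
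We have
\begin{align*}
Q_f^T\Gamma=Q_f^T\Pi_{\mc U}\Gamma+H_fg_f,\qquad g_f=U_f^T\Gamma.
\end{align*}
Each $g_f$ is standard Gaussian in dimension $\kappa m\le2\Lambda^2$, and the $g_f$ are jointly independent of $\Pi_{\mc U}\Gamma$. The first summand has expected squared Frobenius norm at most $2\Lambda^2$. By Markov's inequality, applied twice, with probability at least $1-4/\Lambda$ this squared norm is at most $\Lambda^3$ for at least half of $\mc F'$. Condition on such a value of $\Pi_{\mc U}\Gamma$, and let $\mc F''$ be the set of these indices.

For $f\in\mc F''$, let $\mc B_f$ be the Frobenius ball of radius $e^{-4\Lambda}$ about $H_f^{-1}Q_f^T(Y_f-\Pi_{\mc U}\Gamma)$. If $g_f\in\mc B_f$, then \eqref{eq:hit} holds. All points of $\mc B_f$ have squared norm at most $C\Lambda^3$. Multiplying the volume of the ball by the minimum of the density gives
\begin{align*}
p_f:=\Pr(g_f\in\mc B_f)\ge e^{-C\Lambda^3}.
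\end{align*}

\emph{Step 3: the second moment.}
By \eqref{eq:corr}, the covariance of $(g_f,g_{f'})$ has eigenvalues in $[1-\gamma,1+\gamma]$. On $\mc B_f\times\mc B_{f'}$, the joint density is therefore at most
\begin{align*}
(1-\gamma)^{-\kappa m}e^{C\gamma\Lambda^3}\le1+C/\Lambda
\end{align*}
times the product of the marginal densities. The average of $\one[g_f\in\mc B_f]/p_f$ over $f\in\mc F''$ has mean $1$ and variance at most $C/\Lambda+8e^{C\Lambda^3-\Lambda^4}$. By Chebyshev's inequality it vanishes with probability at most $C/\Lambda$.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
In each case $G$ is fixed before $A$ is drawn. For large $N$ we have $N^{-1/15}>CN^{-1/14}$. So some $A$ both has the assumed circuit and satisfies Theorem~\ref{thm:univ}. Fix it, and hardwire the coefficients of $y(\cdot)$ to $2N$ binary places and $c_A$ to $N$ significant digits. A point of the input grid satisfying \eqref{eq:near} can then be computed from $h$ in polynomial size and polylogarithmic depth. It is an input by Theorem~\ref{thm:univ}(i).

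\emph{Cases (a) and (b).}
Let $m$ be large, and let $G$ have the $k=m^2$ rows $z_i-z_j$ $(i\ne j)$ and $z_i$. Given a partial order on $[m]$, set the right-hand side of row $z_i-z_j$ to $0$ if $i\prec j$, and set all other right-hand sides to $1$. Then $K(h)$ is the order polytope \cite{Sta}. Its volume is the number of linear extensions divided by $m!$. The $i$th coordinate of its centroid is the average position of $i$ in a linear extension, divided by $m+1$. Computing either quantity is \#P-hard \cite{BW,Rad}.

Put $q=m^2$ and $N=\lceil m^{\max(28,3/\delta)}\rceil$. The positions in one linear extension, divided by $m+1$, satisfy every row with slack at least $1/(m+1)$. Hence $h$ is admissible.

In case (a), multiply the output by $m!/c_A$ and round. By Theorem~\ref{thm:univ}(i), the result is the number of linear extensions. In case (b), Theorem~\ref{thm:univ}(ii) gives the centroid of $K(h)$ to error $2^{1-q}$. Its coordinates are rationals with denominator at most $(m+1)!$, so continued fractions recover them exactly. In both cases a \#P-hard function has circuits of polynomial size.

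\emph{Case (c).}
Keep the same parameters, and let $f(y)$ be the output of the circuit on the truncation of $y$. The excess error equals $\E\|f(y)-\hat x(y)\|^2$. From $h$ we can compute a cube of side $2^{-O(q+\log N)}$ that lies in the ball \eqref{eq:near} and is a union of cells of the input grid.

By Theorem~\ref{thm:univ}(i), the density of $y$ varies by a factor of at most $3$ on this cube, and the cube has probability at least $2^{-CN(q+\log N)}$. For a uniform point of the cube, Markov's inequality gives
\begin{align*}
\Pr\big(\|f(y)-\hat x(y)\|>\varepsilon2^{-q}\big)\le2^{CN(q+\log N)-N^{1+\delta}}\le\tfrac14,
\end{align*}
because $N^\delta\ge m^3$. Evaluating the circuit at a random grid cell of the cube therefore yields the exact centroid of $K(h)$ with probability at least $3/4$. Take a majority over polynomially many trials, so that the failure probability is below $2^{-m^2}$. There are at most $2^{m^2}$ partial orders, so one choice of the random bits works for all of them \cite{Adl}.

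\emph{Case (d).}
We use the standard encoding of a circuit by linear inequalities, which underlies the P-completeness of linear programming \cite{GHR}. Take a circuit of NOR gates with $m$ nodes, including the inputs, and put $\zeta=2^{-m-3}$. Impose $z_i\le1$ at every node, and $|z_i-\sigma_i|\le\zeta$ at an input with bit $\sigma_i$. At a gate $l$ with predecessors $i,j$ impose
\begin{gather*}
z_l+z_i\le1+\zeta,\qquad z_l+z_j\le1+\zeta,\\
z_l+z_i+z_j\ge1-\zeta.
\end{gather*}
After halving, these are $k\le4m$ inequalities $Gz\le h$ with entries in $[-1,1]$. Only $h$ depends on the input bits. The vector of true node values, multiplied by $1-\zeta/4$, has slack at least $\zeta/8$ in every row. So $h$ is admissible for $q=m+6$, and we may take $N=(4m+6)^{14}$.

For $z\in K(h)$, the deviation from the true value at a gate is at most $\zeta$ plus the deviations at its two predecessors. All deviations are therefore at most $2^m\zeta=1/8$. Consider the coordinate of the decoder's output that corresponds to the output node, divided by $\varepsilon$. By Theorem~\ref{thm:univ}(iii), it is within $1/8+2^{-q}+1/N<1/2$ of the value of the circuit. Thus every circuit with $m$ nodes is equivalent to one of size $m^{O(1)}$ and depth $(\log m)^{O(1)}$.

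\end{document}
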